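# Nonexistence of abs-linear local models for reduced objectives with a nonsmooth elliptic state equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive abs-linearization in function spaces needs local models of second order that are composed of linear operators and finitely many evaluations of the absolute value operator. We consider the reduced objective of the distributed $L^2$-tracking problem for $-\Delta y+l(y)=u+f$ on a bounded domain, where $l$ is nondecreasing, Lipschitz continuous and convex, e.g. $l(y)=\max(0,y)$. We prove that such a finite composition can be accurate to first order at a control only if the tracking term is Fréchet differentiable there. A model can fail to exist at the unique global minimizer. If the dimension is at least two, $l$ has a kink at zero, and the desired state vanishes on no ball, then the controls without a model are dense. The lower bound is sharp: for every fixed $\varepsilon>0$, two evaluations achieve the error $\varepsilon\|h\|$ for small increments $h$. Finally, we give an example without a model for the obstacle problem.

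**Keywords:** Abs-linearization; nonsmooth PDE constraints; local models; unique continuation

**Mathematics Subject Classifications:** 49J52; 49K20; 35J61; 65K10

## 1. Introduction and motivation

Suppose that $\varphi:\mathbb R^N\to\mathbb R$ is evaluated by finitely many smooth operations and absolute values. Linearizing the smooth operations and keeping the absolute values gives a piecewise linear model with

$$\varphi(\bar v+h)=\varphi_{loc}(\bar v;h)+\mathcal O(\|h\|^2),\tag{1}$$

see [2]. Walther, Weiß, Griewank and Schmidt [1] carried this construction, and the resulting optimization method SALMIN, over to Lebesgue spaces. Their analysis rests on [1, Assumption 2.6]. At every point of a closed convex set, it asks for a model that satisfies Equation (1) and is a finite composition of linear maps and the Nemytskii operator $\mathrm{abs}$. How the model is generated is left open. Their application is the problem

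$$\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\quad\text{s.t.}\quad-\Delta y+l(y)=u+f,\quad y\in H_0^1(\Omega),\tag{2}$$

with a smooth solution operator. As the next step, they propose an extension to more general solution operators that covers nonsmooth PDE constraints.

The standard test case for such an extension is $l(y)=\max(0,y)$. Christof, Clason, Meyer and Walther [3] showed that its solution operator is Lipschitz continuous and directionally differentiable. It is Gâteaux differentiable exactly when the zero set of the state is a null set. Abs-linearization has been applied to such problems with the state kept as a variable [4]. Here we ask whether the reduced objective has the models required in [1].

The finite dimensional theory suggests that it does. After a discretization by finite differences, the solution operator is piecewise affine and can therefore be written with finitely many absolute values [5]. By a recent theorem of Brunck, Hertrich, Ruess, Stade and Yehudayoff [6], two componentwise evaluations of $\mathrm{abs}$ suffice on every mesh. In a function space one has even more freedom, since one evaluation handles a continuum of switches.

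We show that the answer is nevertheless negative. Let $l$ be nondecreasing, Lipschitz continuous and convex, or more generally as in Assumption 2.4. If the tracking term is not Fréchet differentiable at a control, then no finite number of evaluations of $\mathrm{abs}$ gives a model with error $o(\|h\|)$ there (Theorem 4.4). This holds even if arbitrary $C^1$ operators are allowed between the evaluations, with no bound on their norms. Suppose in addition that the dimension is at least two, $l$ has a kink at zero, and $y_d$ vanishes on no ball. Then [1, Assumption 2.6] fails on every set with nonempty interior (Corollary 4.6).

To our knowledge, the available results for this equation exclude only linear models [3]. The idea of detecting the depth of a composition from the shape of its singular set comes from the theory of ReLU networks. The closest result we know is due to E and Wojtowytsch [7], who proved that one infinitely wide layer cannot produce a curved singular set. Depth bounds for finite networks with generic weights are given in [8]. Neither applies to an arbitrary number of infinitely wide layers. By [6], counting the layers needed by the discretizations cannot give our bound either. Our proof combines a Baire category argument with the duality between approximation and unique continuation that goes back to Lax [9].

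Section 2 fixes the admissible models and the control problem. In Section 3, we derive a differentiability property of all finite compositions. Section 4 shows that the reduced objective violates it. Section 5 treats sharpness and the obstacle problem, and Section 6 concludes.

## 2. The considered function class and control problem

We use the structured evaluation of [1, Table 1], but admit more general spaces for the switching variables.

**Definition 2.1 (Depth):** Let $V$ and $E$ be Banach spaces, with $V$ separable. A map $F:V\to E$ has *depth at most $s$* if

$$z_i(v)=\psi_i\big(v,|z_1(v)|,\dots,|z_{i-1}(v)|\big),\quad i=1,\dots,s+1,\qquad F=z_{s+1},$$

where all $\psi_i$ are continuously Fréchet differentiable. For $i\le s$, the switching variable $z_i$ takes values in $L^{r_i}(\mu_i)$, with a finite measure $\mu_i$ and $1\le r_i<\infty$.

All elements of the class $C^1_{\rm abs}(V)$ of [1] have finite depth, and so do all models admitted there. Note that $z_i$ has depth at most $i-1$. We write $\sigma_i(v)=\operatorname{sign}z_i(v)$.

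**Lemma 2.2 (Directional Derivatives):** *A map $F$ of depth at most $s$ is locally Lipschitz continuous and directionally differentiable. For fixed $v$, the map $F'(v;\cdot)$ has depth at most $s$.*

**Proof:** The operator $\mathrm{abs}$ is Lipschitz continuous on $L^{r_i}(\mu_i)$, and directionally differentiable by dominated convergence. The chain rule gives

$$z_i'(v;d)=\psi_i'\,(d,\eta_1,\dots,\eta_{i-1}),\qquad \eta_j=\sigma_j(v)z_j'(v;d)+\big|(1-\sigma_j(v)^2)z_j'(v;d)\big|,\tag{3}$$

where $\psi_i'$ is evaluated at $(v,|z_1(v)|,\dots,|z_{i-1}(v)|)$. This is a structured evaluation in $d$ with linear elementals and switching variables $(1-\sigma_j(v)^2)z_j'(v;d)$. ■

**Definition 2.3 (First-order Model):** A *first-order model* of $\varphi:V\to\mathbb R$ at $\bar v$ is a map $\varphi_{loc}:V\to\mathbb R$ of finite depth such that, for each $h\in V$,

$$\varphi(\bar v+th)-\varphi_{loc}(th)=o(t)\quad\text{as }t\to0_+.$$

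This is much weaker than Equation (1). We will only use the directional derivative of a model at zero. Hence, it makes no difference if its elementals are defined only locally.

**Assumption 2.4 (Considered Setting):** The set $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain, $f,y_d\in L^2(\Omega)$, and $\alpha,\beta\ge0$. The function $l:\mathbb R\to\mathbb R$ is nondecreasing and globally Lipschitz continuous, and has one-sided derivatives $l'_\pm$ everywhere. Moreover, one of the following holds:

(a) $l$ is convex or concave;

(b) $n\le3$, and $l$ has only finitely many kinks, i.e. points with $l'_+\ne l'_-$.

For the control problem, $V=L^2(\Omega)$ with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. The state space

$$Y=\{y\in H_0^1(\Omega):\Delta y\in L^2(\Omega)\}\subset H^2_{loc}(\Omega)$$

carries the norm $\|\Delta y\|$. Multiplication by a function in $C^\infty(\mathbb R^n)$ is bounded on $Y$. By monotonicity, the solution operator $S:V\to Y$ of the PDE in Equation (2) is a bi-Lipschitz bijection, cf. [3, Proposition 2.1]. The reduced objective is

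$$\varphi(u)=\varphi_1(u)+\beta\|u\|_{L^1},\qquad\varphi_1(u)=\tfrac12\|S(u)-y_d\|^2+\tfrac\alpha2\|u\|^2.$$

For $0\le b\in L^\infty(\Omega)$, the operator $-\Delta+b:Y\to V$ is an isomorphism. Its inverse is symmetric, preserves nonnegativity, and is bounded on $V$ uniformly in $b$.

Fix a control $\bar u$ with state $\bar y=S(\bar u)$, and set

$$c=l'_-(\bar y),\qquad a=l'_+(\bar y)-l'_-(\bar y),\qquad A=-\Delta+c,\qquad w=\bar y-y_d,\qquad p=A^{-1}w.$$

Thus, $p$ is an adjoint state. The functions $c$ and $c+a$ are bounded and nonnegative. Furthermore, every point of $\Omega$ has a neighborhood on which $a$ does not change sign. This is clear in case (a). In case (b), it follows from the continuity of $\bar y$.

With $y^+=\max(0,y)$, define

$$\Phi(y)=Ay+ay^+,\qquad T=\Phi^{-1},\qquad F(h)=(w,Th).\tag{4}$$

Again by monotonicity, $\Phi:Y\to V$ is a bi-Lipschitz bijection. All three maps are positively homogeneous.

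**Lemma 2.5 (First-order Expansion):** *One has*

$$\varphi_1(\bar u+h)=\varphi_1(\bar u)+F(h)+\alpha(\bar u,h)+o(\|h\|),\qquad F(h)=(p,h)-(ap,(Th)^+).$$

**Proof:** Let $\delta=S(\bar u+h)-\bar y$, so that $\|\delta\|\le C\|h\|$. Write

$$l(\bar y+\delta)-l(\bar y)=c\delta+a\delta^++\theta\delta,$$

with $\theta=0$ where $\delta=0$. The function $\theta$ is uniformly bounded and tends to zero in measure as $h\to0$. We test $\Phi(\delta)-\Phi(Th)=-\theta\delta$ with $e=\delta-Th$. For a fixed finite $r>\max(n,2)$, monotonicity and the Sobolev embedding yield

$$\|\nabla e\|^2\le C\|\theta\|_{L^r}\|\delta\|\,\|\nabla e\|.$$

Hence, $\delta=Th+o(\|h\|)$, which proves the expansion. The second identity follows from $(w,Th)=(p,ATh)$. ■

**Example 2.6:** Let $l(y)=y^+$, $y_d=1$, $\alpha>0$ and $\beta=0$. Let $p\in Y$ solve $-\Delta p=-1$, so that $p<0$ in $\Omega$, and choose $f=p/\alpha$. The control $\bar u=-f$ has the state $\bar y=0$. Therefore, $c=0$, $a=1$, and $p$ is its adjoint state. For $y=S(\bar u+h)$, one has $-(1,y)=(p,h-y^+)$ and thus

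$$\varphi(\bar u+h)-\varphi(\bar u)=\tfrac12\|y\|^2-(p,y^+)+\tfrac\alpha2\|h\|^2\ge\tfrac\alpha2\|h\|^2.$$

Hence, $\bar u$ is the unique global minimizer.

## 3. A necessary condition for finite depth

In this section, $V$ is any separable Banach space and $F$ is any map of finite depth. For a closed set $X\subset V$ and $v\in X$, the tangent cone $\operatorname{Tan}(X,v)$ consists of all limits of quotients $(v_j-v)/t_j$ with $v_j\in X$ and $t_j\to0_+$. A subset of $X$ is *residual* if it contains a dense $G_\delta$ subset of $X$. A residual set meets every nonmeager subset of $X$.

We consider families of sets in which every member has corners along other members, and a bounded number of tangent vectors at these corners suffices to approximate a given direction.

**Definition 3.1 (Folded Family):** Let $\mathcal S$ be a family of pairs $(X,D)$, where $X\subset V$ is nonempty and closed and $D\subset V$ is a closed subspace. We call $\mathcal S$ *folded* if there is an $m\in\mathbb N$ with the following property. For all $(X,D)\in\mathcal S$, $v_0\in X$, $d\in D$ and $\varepsilon>0$, there exist $(X',D')\in\mathcal S$ with $X'\subset X$ and a nonmeager subset $M$ of $X'$ such that every $v\in M$ satisfies

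$$\|v-v_0\|<\varepsilon\quad\text{and}\quad\operatorname{dist}\big(d,\operatorname{span}\{d_1,\dots,d_m\}\big)<\varepsilon$$

for some $d_1,\dots,d_m\in\operatorname{Tan}(X,v)\cap D'$.

**Proposition 3.2 (Generic Linearity):** *Let $\mathcal S$ be folded and let $F$ have finite depth. For every $(X,D)\in\mathcal S$, the map $F'(v;\cdot)$ is linear on $D$ for all $v$ in a residual subset of $X$.*

**Proof:** We use induction on the depth $s$, simultaneously for all members of $\mathcal S$ and all target spaces. The case $s=0$ is clear.

Let $s\ge1$. Each signature $\sigma_i:X\to L^1(\mu_i)$ is the pointwise limit of the continuous maps $z_i/(|z_i|+1/k)$. By Baire's theorem on such limits [10, Theorem 24.14], the common points of continuity of $\sigma_1|_X,\dots,\sigma_s|_X$ form a residual subset of $X$. Fix such a point $v_0$ and set $N_i=\{z_i(v_0)=0\}$. We claim that

$$z_i'(v_0;d)=0\quad\text{a.e. on }N_i\qquad\text{for all }d\in D,\ i\le s.\tag{5}$$

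If this holds, the absolute values in Equation (3) vanish for $d\in D$, and $F'(v_0;\cdot)$ is linear on $D$.

Fix $i$ and $d$. The signatures are bounded and converge in measure as $v\to v_0$ in $X$. Since all $r_j$ are finite, Equation (3) shows recursively that $z_i'(v;d)\to z_i'(v_0;d)$. Let $L$ be a Lipschitz constant of $z_i$ near $v_0$. Given $\rho>0$, choose $\varepsilon\in(0,\rho)$ such that $L$ is valid on the open $\varepsilon$-ball around $v_0$ and all $v\in X$ in this ball satisfy

$$\mu_i\big(N_i\cap\{z_i(v)\ne0\}\big)<\rho,\qquad\|z_i'(v;d)-z_i'(v_0;d)\|<\rho.\tag{6}$$

Take $(X',D')$ and $M$ from Definition 3.1. The map $z_i$ has depth at most $s-1$. By the induction hypothesis, there is a point $v\in M$ at which $z_i'(v;\cdot)$ is linear on $D'$. Let $d_1,\dots,d_m$ be the associated tangent vectors.

Each $z_i'(v;d_k)$ is the norm limit of quotients $(z_i(v_j)-z_i(v))/t_j$ with $v_j\in X$ and $v_j\to v$. By Equation (6), for large $j$ the quotient vanishes on $N_i$ outside a set of measure at most $2\rho$. Passing to an a.e. convergent subsequence and applying Fatou's lemma to the indicator functions of these sets gives

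$$\mu_i\big(N_i\cap\{z_i'(v;d_k)\ne0\}\big)\le2\rho.$$

Choose $\tilde d\in\operatorname{span}\{d_1,\dots,d_m\}$ with $\|d-\tilde d\|<\varepsilon$, and put $g_\rho=z_i'(v;\tilde d)$. Linearity on $D'$ and Equation (6) imply

$$\mu_i\big(N_i\cap\{g_\rho\ne0\}\big)\le2m\rho,\qquad\|g_\rho-z_i'(v_0;d)\|\le(1+L)\rho.$$

Neither $m$ nor $L$ depends on $\rho$. Letting $\rho\to0$ proves Equation (5). ■

## 4. Nonexistence of local models

We return to the maps in Equation (4). For $y,h\in Y$, one has

$$\Phi'(y;h)=(A+a1_{\{y>0\}})h+a1_{\{y=0\}}h^+,\qquad F'\big(\Phi(y);\Phi'(y;h)\big)=(w,h).\tag{7}$$

The second identity holds because $T$ is Lipschitz continuous. We build a folded family from functions $y$ that vanish on finitely many balls. Let $Z=\{a\ne0\}$, and suppose for this construction that its Lebesgue measure $|Z|$ is positive.

**Definition 4.1 (Admissible Sets):** A closed ball of positive radius in $\Omega$ is *admissible* if $a$ does not change sign on it and both end points of some diameter are density points of $Z$. An *admissible set* is a nonempty finite union of pairwise disjoint admissible balls.

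An admissible ball meets $Z$ in a set of positive measure. Every density point of $Z$ in $\Omega$ lies in arbitrarily small admissible balls, since there are other density points arbitrarily close to it.

Let $K$ be admissible. Then $\Omega\setminus K$ is connected if $n\ge2$, and it consists of finitely many intervals if $n=1$. In both cases, each component contains an open half ball centered at a density point of $Z$ that belongs to $K$. Therefore, if $N$ is an open neighborhood of $K$, each component of $\Omega\setminus K$ contains arbitrarily small admissible balls lying in $N$.

Let $Y_K$ be the closure in $Y$ of the functions that vanish near $K$, and set

$$X_K=\Phi(Y_K),\qquad D_K=\{d\in V:d=0\text{ a.e. on }K\}.$$

The set $X_K$ is closed. Every $y\in Y_K$ satisfies $y=\Delta y=0$ a.e. on $K$.

Summing a rapidly convergent series of nonnegative test functions gives a function $e_K\in Y_K$ that is positive on $\Omega\setminus K$. We use it to see that

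$$Y_K^\circ=\{y\in Y_K:y\ne0\text{ a.e. on }\Omega\setminus K\}$$

is residual in $Y_K$. This is a $G_\delta$ set, because $y\mapsto|\{y=0\}\setminus K|$ is upper semicontinuous. It is dense, because the sets $\{y+te_K=0\}\setminus K$, $t\in\mathbb R$, are disjoint and hence null for all but countably many $t$.

We need the following unique continuation theorem. *If $O$ is open and connected, $b\in L^\infty(O)$, and a solution $\nu\in H^2_{loc}(O)$ of $-\Delta\nu+b\nu=0$ vanishes on a set of positive measure, then $\nu=0$.* For $n\ge3$, such a solution has a zero of infinite order by [11] and thus vanishes by [12]. Lower dimensions follow by adding dummy variables.

The next lemma provides the tangent vectors. The energy argument at the end of its proof is of the kind used for interior transmission problems, cf. [13].

**Lemma 4.2 (Four Tangent Vectors):** *Let $K$ be admissible. Let $B$ be a union of admissible balls, exactly one in each component of $\Omega\setminus K$, and let $K'=K\cup B$. For every $y\in Y_{K'}^\circ$, the vectors*

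$$d_1-d_2+d_3-d_4,\qquad d_k\in\operatorname{Tan}(X_K,\Phi(y))\cap D_{K'},$$

*are dense in $D_{K'}$.*

**Proof:** Define

$$A_0=A+a1_{\{y>0\}},\qquad A_1=A_0+a1_B,\qquad H_j=\{h\in Y_K:A_jh=0\text{ on }B\},\quad j=0,1.$$

Since $y=0$ on $B$, both operators have nonnegative potentials. Moreover, $A_jH_j\subset D_{K'}$. For $h\in Y_K$, the curve $\Phi(y+th)$ stays in $X_K$. Thus, by Equation (7),

$$A_0h+a1_Bh^+\in\operatorname{Tan}(X_K,\Phi(y)).$$

This vector equals $A_0h$ if $h\le0$ on $B$, and $A_1h$ if $h\ge0$ on $B$.

Fix $\zeta\in C_c^\infty(\Omega\setminus K)$ with $\zeta=1$ near $B$. For $h\in H_j$, the function $g=\zeta A_j^{-1}|A_jh|$ belongs to $H_j$ and satisfies $g\ge|h|$ on $B$. We write $h=(h+g)-g$ if $j=1$, and $h=(h-g)-(-g)$ if $j=0$. This shows that $A_jh$ is a difference of two tangent vectors in $D_{K'}$. It remains to prove that the subspace $A_0H_0+A_1H_1$ is dense in $D_{K'}$.

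Let $\nu\in D_{K'}$ be orthogonal to this subspace. We first modify $\nu$ on $B$ to obtain solutions of two homogeneous equations. For $g\in L^2(B)$, extended by zero, put $R_jg=\zeta A_j^{-1}g$. Then $R_j:L^2(B)\to Y_K$ is bounded and $A_jR_jg=g$ on $B$. By the Riesz theorem, there is a $\rho_j\in L^2(B)$ with

$$(\rho_j,g)=-(\nu,A_jR_jg)\quad\text{for all }g\in L^2(B).$$

Set $\nu_j=\nu+\rho_j$. For every $h\in Y_K$, one has $h-R_j(1_BA_jh)\in H_j$ and therefore

$$(\nu_j,A_jh)=\big(\nu,A_j[h-R_j(1_BA_jh)]\big)=0.$$

In particular, $A_j\nu_j=0$ in $\Omega\setminus K$ in the sense of distributions. Interior regularity gives $\nu_j\in H^2_{loc}(\Omega\setminus K)$.

Now fix a component $O$ of $\Omega\setminus K$ and its ball $B_O$. On $O$, the function $\omega=\nu_0-\nu_1$ is in $H^2$, is supported in $B_O$, and satisfies

$$A_0\omega=a1_{B_O}\nu_1,\qquad A_1\omega=a1_{B_O}\nu_0.\tag{8}$$

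Integration by parts yields $\int_{B_O}a\nu_0\nu_1=\int_O\omega A_0\nu_0=0$. Consequently,

$$\int_O\omega A_0\omega=-\int_{B_O}a\nu_1^2,\qquad\int_O\omega A_1\omega=\int_{B_O}a\nu_0^2.$$

Both left-hand sides are at least $\int_O|\nabla\omega|^2$. One of the right-hand sides is nonpositive, because $a$ does not change sign on $B_O$. Hence, $\omega=0$.

By Equation (8), $\nu_1$ then vanishes on $B_O\cap Z$, which has positive measure. Unique continuation gives $\nu_1=0$ in $O$. Since $O$ was arbitrary and $\nu=\nu_1$ outside $K'$, we obtain $\nu=0$. ■

**Proposition 4.3:** *The family of all pairs $(X_K,D_K)$ with admissible $K$ is folded, with $m=4$.*

**Proof:** Let $v_0\in X_K$, $d\in D_K$ and $\varepsilon>0$. By the definition of $Y_K$, there is a $y_1\in Y$ that vanishes on an open neighborhood $N$ of $K$ and satisfies $\|\Phi(y_1)-v_0\|<\varepsilon$. Choose $B\subset N$ as in Lemma 4.2, so small that $\|1_Bd\|<\varepsilon$. Then $K'=K\cup B$ is admissible, $X_{K'}\subset X_K$, and $y_1\in Y_{K'}$. The set

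$$M=\{\Phi(y):y\in Y_{K'}^\circ,\ \|\Phi(y)-v_0\|<\varepsilon\}$$

is residual in a nonempty open subset of $X_{K'}$ and hence nonmeager. At each of its points, Lemma 4.2 applied to $d-1_Bd\in D_{K'}$ provides the required tangent vectors. ■

We can now prove the main result.

**Theorem 4.4:** *Suppose that Assumption 2.4 holds and let $\bar u\in L^2(\Omega)$. The following statements are equivalent:*

1. *The reduced objective $\varphi$ has a first-order model at $\bar u$.*
2. *The adjoint state $p$ vanishes a.e. on the set where $\bar y$ takes a value at which $l$ has a kink, i.e. $ap=0$.*
3. *The tracking term $\frac12\|S(\cdot)-y_d\|^2$ is Fréchet differentiable at $\bar u$.*

**Proof:** By Lemma 2.5, the second statement implies the third. If the third holds, then

$$\varphi_1(\bar u)+\varphi_1'(\bar u)h+\beta\|\bar u+h\|_{L^1}$$

is a first-order model. This is the model of [1, Example 4.4].

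Now suppose that $\varphi_{loc}$ is a first-order model. Then $\varphi'(\bar u;\cdot)=\varphi_{loc}'(0;\cdot)$ has finite depth by Lemma 2.2. The same is true for the directional derivative of the $L^1$-norm. By Lemma 2.5, it follows that $F$ has finite depth. If $|Z|=0$, there is nothing to prove. Otherwise, let $K$ be an admissible ball of radius $r$.

We first show that $p$ agrees outside $K$ with $p_K=(A+a1_K)^{-1}w$. By Propositions 3.2 and 4.3, there are $y_k\in Y_K^\circ$ with $y_k\to-e_K$ such that $F'(\Phi(y_k);\cdot)$ is linear on $D_K$. Put $A^{(k)}=A+a1_{\{y_k>0\}}$. For $0\le d\in D_K$, positivity of the inverses and Equation (7) give

$$F'(\Phi(y_k);d)=\big(w,(A^{(k)}+a1_K)^{-1}d\big),\qquad F'(\Phi(y_k);-d)=-\big(w,(A^{(k)})^{-1}d\big).$$

By linearity, these two numbers add up to zero. Since $y_k=0$ on $K$ and $e_K>0$ elsewhere, $|\{y_k>0\}|\to0$. Hence,

$$(A^{(k)})^{-1}d-A^{-1}d=-(A^{(k)})^{-1}\big(a1_{\{y_k>0\}}A^{-1}d\big)\to0\quad\text{in }V,$$

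and likewise with $a1_K$ added to both operators. In the limit, $(p_K,d)=(p,d)$ for all $0\le d\in D_K$, as claimed.

The difference $\omega=p-p_K$ is therefore an $H^2$-function supported in $K$. It solves

$$-\Delta\omega+(c+a1_K)\omega=a1_Kp.$$

Testing with $\omega$ and using the Poincaré inequality on the ball yields $\|\omega\|\le Cr^2\|p\|_{L^2(K)}$, with $C$ independent of $K$. Integrating the equation yields $\int_Kap=\int_K(c+a)\omega$. Together, these give

$$\left|\frac1{|K|}\int_Kap\right|\le Cr^2\left(\frac1{|K|}\int_Kp^2\right)^{1/2}.$$

Almost every $x\in Z$ is a density point of $Z$ and a Lebesgue point of both $ap$ and $p^2$. Letting admissible balls that contain $x$ shrink to $x$, we obtain $a(x)p(x)=0$. This proves the second statement. ■

**Example 4.5:** In Example 2.6, one has $ap=p<0$ in $\Omega$. Hence, on every bounded domain and for every $\alpha>0$, this objective has no first-order model at its unique global minimizer.

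The assumption in [1] requires a model at every point of a set. The next result shows that passing to a small neighborhood does not help.

**Corollary 4.6:** *Suppose that Assumption 2.4 holds, $n\ge2$, and $l$ has a kink at zero. Suppose that there is no ball in $\Omega$ on which $y_d=0$ a.e. Then the controls at which $\varphi$ has no first-order model are dense in $L^2(\Omega)$. In particular, [1, Assumption 2.6] fails on every set with nonempty interior, and $\varphi$ does not agree with an element of $C^1_{\rm abs}(V)$ on any nonempty open set.*

**Proof:** If $\bar y$ vanishes on a ball, then $a\ne0$ there. The identity $ap=0$ would imply $p=0$, and thus $y_d=\bar y-Ap=0$, on this ball. By Theorem 4.4, there is no first-order model at $\bar u$. Since $S$ is a homeomorphism, it suffices to show that the functions vanishing on some ball are dense in $Y$.

The functions $y\in Y$ with $\Delta y\in L^\infty(\Omega)$ are dense, so we approximate one of these. Place the origin in $\Omega$ and choose $x_0\in\partial\Omega$ with maximal norm. The maximum principle gives

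$$|y(x)|\le C(|x_0|^2-|x|^2)\le C'|x-x_0|.$$

Testing $-\Delta y$ with $\xi^2y$, where $\xi$ is a standard cutoff function for $B_\rho(x_0)\subset B_{2\rho}(x_0)$, then gives

$$\int_{\Omega\cap B_\rho(x_0)}|\nabla y|^2\le C\rho^n\quad\text{for }\rho\le1.$$

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Set $\zeta_k(x)=\chi(-k^{-1}\log_2|x-x_0|)$, which equals one near $x_0$. In

$$\Delta(\zeta_ky)=\zeta_k\Delta y+2\nabla\zeta_k\cdot\nabla y+y\Delta\zeta_k,$$

the first term tends to zero in $L^2(\Omega)$. The other two are supported on $k$ dyadic shells around $x_0$. On a shell of radius $\rho$, one has $|\nabla\zeta_k|\le C/(k\rho)$ and $|\Delta\zeta_k|\le C/(k\rho^2)$. Their squared norms on this shell are thus at most $Ck^{-2}\rho^{n-2}\le Ck^{-2}$, and the sum over the shells is at most $C/k$.

Hence, $(1-\zeta_k)y\to y$ in $Y$, and each of these functions vanishes on a ball in $\Omega$. The last two assertions follow because either property would give first-order models throughout an open set. ■

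## 5. Sharpness and the obstacle problem

Theorem 4.4 excludes the error $o(\|h\|)$. Every fixed relative error can be achieved with two evaluations.

**Proposition 5.1 (Models of Depth Two):** *Suppose that Assumption 2.4 holds. For every $\bar u$ and $\varepsilon>0$, there is a map $\varphi_{loc}$ of depth at most two, with affine elementals, such that*

$$|\varphi(\bar u+h)-\varphi_{loc}(h)|\le\varepsilon\|h\|\quad\text{for all sufficiently small }h.$$

**Proof:** By monotonicity, $F$ is Lipschitz continuous with respect to the $H^{-1}$-norm. Since $L^2(\Omega)$ embeds compactly into $H^{-1}(\Omega)$, there is a nonzero orthogonal projection $P$ of finite rank with $|F(h)-F(Ph)|\le\frac\varepsilon3\|h\|$.

Let $\Sigma$ be the unit sphere of $PV$. Finite sums $\sum_j\gamma_j|(e_j,\cdot)+b_j|$ with $e_j\in PV$ are dense in $C(\Sigma)$, by the universal approximation theorem for continuous nonpolynomial activations [14]. Choose one within $\varepsilon/3$ of $F|_\Sigma$. By homogeneity,

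$$G(h)=\sum_j\gamma_j\big|(e_j,h)+b_j\|Ph\|\big|$$

satisfies $|F(h)-G(h)|\le\frac{2\varepsilon}3\|h\|$. By Lemma 2.5, the map

$$\varphi_{loc}(h)=\varphi_1(\bar u)+G(h)+\alpha(\bar u,h)+\beta\|\bar u+h\|_{L^1}$$

has the asserted accuracy.

The norm $\|Ph\|$ is a constant multiple of $\int_\Sigma|(e,h)|\,\mathrm de$. Thus, one evaluation of $\mathrm{abs}$ on the disjoint union of $\Sigma$ and $\Omega$ gives both $\|Ph\|$ and $\|\bar u+h\|_{L^1}$. A second evaluation gives $G$. ■

Proposition 3.2 also applies to the obstacle problem. Let $S_o(u)$ be the minimizer of $\frac12\|\nabla y\|^2-(u,y)$ over all $0\le y\in H_0^1(\Omega)$.

**Proposition 5.2 (Obstacle Problem):** *For every bounded domain $\Omega$ and $\alpha>0$, the objective $\frac12\|S_o(u)+1\|^2+\frac\alpha2\|u\|^2$ has no first-order model at its unique global minimizer $u=0$.*

**Proof:** Since $S_o\ge0$ and $S_o(0)=0$, zero is the unique minimizer. By positive homogeneity, the directional derivative there is $h\mapsto\int_\Omega S_o(h)$. Suppose that a first-order model exists. Then this map has finite depth.

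Place the origin in $\Omega$ and choose $\rho>0$ with $B_{3\rho}(0)\subset\Omega$. Let $0\le y_0\in C_c^\infty(\Omega)$ equal one on $B_{2\rho}(0)$. Put $I=(\rho,2\rho)$ and $U=H_0^2(I)$. For $g\in U$, extended by zero, let $y_g(x)=y_0(x)+g(|x|)$. Then

$$G(g)=\int_\Omega\big(S_o(-\Delta y_g)-y_g\big)$$

has finite depth on $U$, and $G(g)=0$ whenever $g\ge-1$.

For a nonempty finite family $\mathcal J$ of disjoint nondegenerate compact intervals in $I$, define the nonempty closed set

$$X_{\mathcal J}=\{g\in U:g\ge-1,\ \min_Jg=-1\text{ for all }J\in\mathcal J\}.$$

We show that the pairs $(X_{\mathcal J},U)$ form a folded family. Let $g_0\in X_{\mathcal J}$. In each $J$, there is a point $t_J$ at which $1+g_0$ and its derivative vanish. Multiply $1+g_0$ by a rescaled cutoff function with values in $[0,1]$ that is zero near $t_J$ and one outside $(t_J-\tau,t_J+\tau)$. The change has $H^2$-norm at most $C\|g_0''\|_{L^2(t_J-\tau,t_J+\tau)}$, which tends to zero with $\tau$. Hence, within any distance $\varepsilon$ of $g_0$, there is a $g_1\in X_{\mathcal J}$ that equals $-1$ on two disjoint nondegenerate compact subintervals $J^1,J^2$ of each $J$.

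Let $\mathcal J'$ consist of all these subintervals. Then $g_1\in X_{\mathcal J'}\subset X_{\mathcal J}$, and we take for $M$ the intersection of $X_{\mathcal J'}$ with the open $\varepsilon$-ball around $g_0$. At each point of $M$, every nonnegative $h\in U$ that vanishes on all $J^1$, or on all $J^2$, is tangent to $X_{\mathcal J}$. Choose a smooth $\zeta$ with values in $[0,1]$ that is zero on all $J^1$ and one on all $J^2$. For $d\in C_c^\infty(I)$, choose $e\in C_c^\infty(I)$ with $e\ge|d|$. Then

$$d=\zeta(d+e)-\zeta e+(1-\zeta)(d+e)-(1-\zeta)e$$

is a combination of four such tangent vectors. Since $C_c^\infty(I)$ is dense in $U$, the family is folded.

By Proposition 3.2, $G'(g;\cdot)$ is linear at some $g\in X_{\mathcal J}$. Choose $t_0\in I$ with $g(t_0)=-1$ and $0\le h\in U$ with $h(t_0)=1$. Then $G'(g;h)=0$.

On the other hand, let $t>0$ and $y=y_{g-th}$. The function $S_o(-\Delta y)-y\in H_0^1(\Omega)$ is weakly superharmonic and hence nonnegative. Its trace on the sphere $|x|=t_0$ is at least $t$, so it is at least $t$ inside that sphere. This gives $G'(g;-h)\ge|B_\rho(0)|>0$, contradicting linearity. ■

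## 6. Conclusion and outlook

Under Assumption 2.4, we determined the controls at which the reduced objective of Equation (2) has a first-order model of finite depth. They are exactly those at which the tracking term is differentiable. At these controls, the model of [1] with its single evaluation of $\mathrm{abs}$ is already accurate to first order. At all others, no finite number of evaluations suffices, although two achieve any fixed relative accuracy.

The lower bound concerns explicit finite compositions that model the reduced objective. It does not rule out methods that keep the state as a variable, such as [4], or models that contain the solution of a nonsmooth equation, such as the expansion in Lemma 2.5. It also leaves room for a convergence theory based on the weaker accuracy of Proposition 5.1. Our proof uses controls acting on all of $\Omega$, and we have not settled the corresponding question for boundary controls or for controls supported in a subdomain.

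## References

[1] Walther A, Weiß O, Griewank A, Schmidt S. Nonsmooth optimization by successive abs-linearization in function spaces. Appl Anal. 2020. DOI:10.1080/00036811.2020.1738397.

[2] Griewank A. On stable piecewise linearization and generalized algorithmic differentiation. Optim Methods Softw. 2013;28(6):1139–1178.

[3] Christof C, Clason C, Meyer C, Walther S. Optimal control of a non-smooth semilinear elliptic equation. Math Control Relat Fields. 2018;8(1):247–276. arXiv:1705.00939.

[4] Weiß O, Walther A. A structure exploiting algorithm for non-smooth semi-linear elliptic optimal control problems. Surv Math Appl. 2022;17:139–179.

[5] Scholtes S. Introduction to piecewise differentiable equations. New York: Springer; 2012.

[6] Brunck F, Hertrich C, Ruess K, Stade J, Yehudayoff A. Two ReLU layers is all you need. 2026. arXiv:2610.28587.

[7] E W, Wojtowytsch S. Representation formulas and pointwise properties for Barron functions. Calc Var Partial Differ Equ. 2022;61:46. arXiv:2006.05982.

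[8] Grillo M, Montúfar G. Most ReLU networks admit identifiable parameters. 2026. arXiv:2605.03601.

[9] Lax PD. A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. Comm Pure Appl Math. 1956;9:747–766.

[10] Kechris AS. Classical descriptive set theory. New York: Springer; 1995.

[11] de Figueiredo DG, Gossez J-P. Strict monotonicity of eigenvalues and unique continuation. Comm Partial Differ Equ. 1992;17:339–346.

[12] Jerison D, Kenig CE. Unique continuation and absence of positive eigenvalues for Schrödinger operators. Ann Math. 1985;121:463–494.

[13] Colton D, Kress R. Inverse acoustic and electromagnetic scattering theory. 3rd ed. New York: Springer; 2013.

[14] Leshno M, Lin VY, Pinkus A, Schocken S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Netw. 1993;6(6):861–867.
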